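\documentclass[runningheads]{llncs}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\Var}{\mathit{Var}}
\newcommand{\dom}{\mathit{dom}}
\newcommand{\eqbydef}{\triangleq}
\newcommand{\ev}{\overline{\rho}}

\begin{document}
\title{Unification in Matching Logic:\\ A Soundness Proof without the Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Soundness Proof without the Algorithm}
\authorrunning{}
\institute{}
\maketitle

\begin{abstract}
In Matching Logic, unifying two patterns means taking their conjunction.
Arusoaie and Lucanu proved that, for unifiable terms built from injective
functional symbols, this conjunction equals either of the two terms
constrained by the equations of their computed most general unifier. Their
proof follows a unification algorithm rule by rule, and they asked whether the
definition of a most general unifier would suffice. We give a short proof that
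uses no algorithm. It rests on one observation: sending each term to the first
equivalent term in dictionary order, for a suitable equivalence, is a
substitution. The proof needs only the original axioms and applies to every
idempotent most general unifier, in particular to the computed one. We also
show that idempotence cannot be dropped.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Matching Logic (ML)~\cite{rosu} is a logic for defining programming languages
and verifying programs. A formula of ML, called a \emph{pattern}, denotes the
set of elements that match it. Terms are patterns, so one can form the
conjunction $t_1\land t_2$ of two terms. A prover would rather work with a
single term and a constraint, because the constraint can be passed to an
external solver.

Syntactic unification suggests which constraint to use. For instance,
$f(x,g(y))$ and $f(g(z),x)$ have the most general unifier (mgu)
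$\sigma=\{x\mapsto g(z),\,y\mapsto z\}$. If $f$ and $g$ denote injective
functions, then
\[
\underbrace{f(x,g(y))}_{t_1}\land\underbrace{f(g(z),x)}_{t_2}
\;=\;
\underbrace{f(x,g(y))}_{t_1}\land
\underbrace{(x=g(z))\land(y=z)}_{\phi^\sigma}.
\]
The main theorem of Arusoaie and Lucanu~\cite[Theorem~1]{AL} says that, for
injective functional symbols, this works whenever $\sigma$ is an mgu obtained
from the Martelli--Montanari algorithm~\cite{MM}.

The difficulty is to get from $t_1=t_2$ to $\phi^\sigma$. Being most general
is a statement about solutions in the \emph{term algebra}, whereas the theorem
is about solutions in an \emph{arbitrary model}, where $x=g(x)$ or $g(x)=h(y)$
may well hold. The proof in~\cite{AL} closes this gap by replaying the run of
the algorithm inside the model, and the later treatments~\cite{AL24,KBH} also
follow the run. Whether the definition of an mgu would be enough is raised
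in~\cite{AL} as a question for future work.

\paragraph{Contributions.}
We go in the opposite direction and turn a solution in the model into a
syntactic unifier. Call two terms equivalent if $\sigma$ makes them identical
\emph{and} they have the same value in the model. Send each term to the first
member of its class in dictionary order. This map is a substitution
(Lemma~\ref{lem:least}). If $t_1$ and $t_2$ have the same value, then it
unifies them, so it is an instance of $\sigma$. When $\sigma$ is idempotent,
every instance of $\sigma$ identifies $x$ with $x\sigma$. Hence $x$ and
$x\sigma$ have the same value, which is what $\phi^\sigma$ says.

This proves the theorem, under the axioms of~\cite{AL}, for every idempotent
mgu (Theorem~\ref{th:main}). One lemma replaces the six of~\cite{AL}. The table
compares our proof with the original one, and with the shortest form of the
rule-by-rule argument that we know (see Section~\ref{sec:concl}).

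\begin{center}
\small
\begin{tabular}{|l|c|c|c|}
\hline
 & Proof in~\cite{AL} & Its shortest form & This paper\\
\hline
Unification problems and rules & yes & yes & no\\
Rule cases to check & 4 & 4 & none\\
Induction on a run & yes & yes & no\\
Induction on general patterns & yes & no & no\\
Dictionary order on terms & no & no & yes\\
Mgus covered & computed & computed & all idempotent\\
\hline
\end{tabular}
\end{center}

We add two complements, which the proof does not use. Under the axioms
of~\cite{AL} alone, no unifier other than an idempotent mgu satisfies the
theorem (Proposition~\ref{prop:sharp}). Also, the same lemma shows that
unifiable terms have an idempotent mgu (Proposition~\ref{prop:exist}), so no
algorithm is needed even for this.

\subsubsection{Paper organisation.}
Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:main} contains
the proof, followed by the two complements. Section~\ref{sec:concl} discusses
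earlier proofs and the sources of the ideas used here.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Syntactic Unification}
\label{sec:sunif}

Our terminology is that of~\cite{BS}. Let $\Sigma_0$ be a countable many-sorted
signature and $\Var$ a countable set of sorted variables. We write $T$ for the
algebra of $\Sigma_0$-terms over $\Var$; constants are symbols with $n=0$
arguments. All maps preserve sorts. A map from $\Var$ to a $\Sigma_0$-algebra
extends to exactly one homomorphism on $T$, which we denote by the same letter.

A \emph{substitution} is a homomorphism $t\mapsto t\sigma$ from $T$ to $T$ whose
domain $\dom(\sigma)=\{x\in\Var\mid x\sigma\neq x\}$ is finite. Composition is
written from left to right: $t(\sigma\eta)=(t\sigma)\eta$.

\begin{definition}[Unifier, mgu, idempotence]
A substitution $\sigma$ is a \emph{unifier} of $t_1$ and $t_2$ if
$t_1\sigma=t_2\sigma$. It is an \emph{mgu} if, moreover, every unifier of $t_1$
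and $t_2$ has the form $\sigma\eta$. A substitution $\sigma$ is
\emph{idempotent} if $\sigma\sigma=\sigma$.
\end{definition}

\begin{remark}
\label{rem:solved}
The mgu in~\cite[Theorem~1]{AL} is read off a \emph{solved form}: it is
$\sigma=\{x_1\mapsto u_1,\ldots,x_m\mapsto u_m\}$, where no $x_i$ occurs in any
$u_j$. Thus $u_j\sigma=u_j$ for all $j$, and $\sigma$ is idempotent.
\end{remark}

Fix a linear order on $\Sigma_0\cup\Var$ in which \emph{symbols come before
variables}. The \emph{dictionary order} $\preceq$ is the usual linear order that
it induces on $T$: two terms are compared by their heads and, if the heads
agree, by the leftmost arguments at which they differ. The head of a variable
is the variable itself.

\subsection{Matching Logic}
\label{sec:ml}

We use many-sorted ML, as in~\cite{AL,rosu}. The \emph{patterns} over a
signature $\Sigma$ are the well-sorted expressions
\[
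\varphi::=x\mid f(\varphi_1,\ldots,\varphi_n)\mid\neg\varphi\mid
\varphi\land\varphi\mid\exists x.\varphi\qquad(f\in\Sigma),
\]
with $\top$, $\rightarrow$ and $\leftrightarrow$ as the usual abbreviations. A
\emph{model} $M$ has a nonempty carrier $M_s$ for each sort $s$, and a map
$f_M:M_{s_1}\times\cdots\times M_{s_n}\to\mathcal{P}(M_s)$ for each
$f\in\Sigma_{s_1\ldots s_n,s}$. Under a valuation $\rho:\Var\to M$, a pattern
$\varphi$ of sort $s$ denotes a set $\ev(\varphi)\subseteq M_s$. Here
$\ev(x)=\{\rho(x)\}$,
\[
\ev(f(\varphi_1,\ldots,\varphi_n))=
\bigcup\{f_M(a_1,\ldots,a_n)\mid a_i\in\ev(\varphi_i)\text{ for all }i\},
\]
and $\neg$, $\land$, $\exists x$ denote complement, intersection, and union over
all values of $x$. The model \emph{satisfies} $\varphi$ if $\ev(\varphi)=M_s$
for every $\rho$. We write $F\models\varphi$ if every model that satisfies all
patterns of $F$ satisfies $\varphi$.

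Equality is a derived pattern. For each pair of sorts, $\Sigma$ has a unary
\emph{definedness} symbol $\lceil\_\rceil$ from the first sort to the second,
and
\[
(\varphi=\varphi')\;\eqbydef\;
\neg\lceil\neg(\varphi\leftrightarrow\varphi')\rceil ,
\]
where the sort of the result is the one required by the context.

\section{From Semantic Solutions to Syntactic Unifiers}
\label{sec:main}

\subsection{Encoding unification in ML}
\label{sec:encoding}

Let $\Sigma_0\subseteq\Sigma$ consist of the symbols from which terms are built
(the definedness symbols are not among them). The elements of $T$ are then
patterns, called \emph{term patterns}. Exactly as in~\cite[Section~3.1]{AL}, we
assume that $F$ contains the following axioms, and possibly others:
\begin{description}
\item[(A1)] $\lceil x\rceil$, for each definedness symbol;
\item[(A2)] $\exists y.\,(f(x_1,\ldots,x_n)=y)$, for each $f\in\Sigma_0$;
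\item[(A3)] $(f(x_1,\ldots,x_n)=f(y_1,\ldots,y_n))\rightarrow
\bigwedge_{i}(x_i=y_i)$, for each $f\in\Sigma_0$.
\end{description}

We spell out their standard meaning in a model $M$ of $F$. By (A1),
$\lceil\psi\rceil$ denotes the whole carrier if $\ev(\psi)\neq\emptyset$, and
it denotes $\emptyset$ otherwise. Since $\neg(\varphi\leftrightarrow\varphi')$
denotes the symmetric difference of $\ev(\varphi)$ and $\ev(\varphi')$,
\begin{equation}
\label{eq:equality}
\ev(\varphi=\varphi')\text{ is the whole carrier if }
\ev(\varphi)=\ev(\varphi'),\text{ and is empty otherwise.}
\end{equation}
So (A2) says that $f_M(a_1,\ldots,a_n)$ is a singleton
$\{f_A(a_1,\ldots,a_n)\}$, and (A3) says that $f_A$ is injective. The carriers
of $M$ therefore form a $\Sigma_0$-algebra $A$ with injective operations. A
valuation extends to a homomorphism $\rho:T\to A$, and
\begin{equation}
\label{eq:terms}
\ev(t)=\{\rho(t)\}\quad\text{for all }t\in T,
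\end{equation}
because the two sides obey the same recursion.

\begin{definition}[Substitution pattern~\cite{AL}]
For a substitution $\sigma$, let
$\phi^\sigma\eqbydef\bigwedge_{x\in\dom(\sigma)}(x=x\sigma)$. The empty
conjunction is $\top$.
\end{definition}

\subsection{Soundness}
\label{sec:soundness}

Given a substitution $\sigma$ and a homomorphism $\rho:T\to A$, define a
congruence on $T$ by
\[
u\sim v\quad\text{iff}\quad u\sigma=v\sigma\ \text{ and }\ \rho(u)=\rho(v).
\]
Its classes are finite: if $v\sim u$, then $v$ is no longer than $u\sigma$, and
each symbol or variable of $v$ occurs in $u\sigma$ or lies in $\dom(\sigma)$. We
may therefore put
\[
u\theta\;\eqbydef\;\text{the $\preceq$-least term in the class of }u .
\]
Note that $u\theta=v\theta$ iff $u\sim v$.

\begin{example}
Let $\sigma=\{x\mapsto g(z),\,y\mapsto z\}$ and $y\prec z$. If $\rho(x)=
\rho(g(z))$ and $\rho(y)=\rho(z)$, then $\{g(y),g(z),x\}$ and $\{y,z\}$ are
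classes, and $\theta$ sends $x,y,z$ to $g(y),y,y$. If only the first equation
holds and $g_A$ is injective, then these classes split, and $\theta$ sends
$x,y,z$ to $g(z),y,z$. Thus $\theta$ keeps just those identifications made by
$\sigma$ that are true under $\rho$.
\end{example}

\begin{lemma}
\label{lem:least}
If the operations of $A$ are injective, then $\theta$ is a substitution.
\end{lemma}

\begin{proof}
Let $u=f(u_1,\ldots,u_n)$, with $n\geq0$. Since $u\theta\preceq u$, the term
$u\theta$ is not a variable. Since $(u\theta)\sigma=u\sigma$, it therefore has
the form $f(v_1,\ldots,v_n)$. The operation $f$ is injective both in $T$ and in
$A$, so $v_i\sim u_i$, and hence $u_i\theta\preceq v_i$, for all $i$. Thus
\[
f(u_1\theta,\ldots,u_n\theta)\;\preceq\;f(v_1,\ldots,v_n)\;=\;u\theta .
\]
The left-hand side belongs to the class of $u$, whose least element is
$u\theta$. So the two sides are equal, and $\theta$ is a homomorphism.

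Its domain is finite, because a variable outside the finite set
$\dom(\sigma)\cup\{y\sigma\mid y\in\dom(\sigma)\}$ is alone in its class.
\qed
\end{proof}

\begin{theorem}[Soundness]
\label{th:main}
Let $F$ contain \textup{(A1)--(A3)}, and let $\sigma$ be an idempotent mgu of
the term patterns $t_1$ and $t_2$. Then
\[
F\models(t_1\land t_2)=(t_1\land\phi^\sigma)
\qquad\text{and}\qquad
F\models(t_1\land t_2)=(t_2\land\phi^\sigma).
\]
\end{theorem}

\begin{proof}
Fix a model of $F$ and a valuation $\rho$. We claim that
\begin{equation}
\label{eq:key}
\rho(t_1)=\rho(t_2)\quad\text{iff}\quad
\rho(x)=\rho(x\sigma)\text{ for every variable }x .
\end{equation}
Suppose that $\rho(t_1)=\rho(t_2)$. Then $t_1\sim t_2$, so the substitution
$\theta$ of Lemma~\ref{lem:least} unifies $t_1$ and $t_2$. Hence
$\theta=\sigma\eta$ for some $\eta$, and
$x\sigma\theta=x\sigma\sigma\eta=x\sigma\eta=x\theta$. This means that
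$x\sigma\sim x$, so $\rho(x\sigma)=\rho(x)$.

Conversely, if the homomorphisms $t\mapsto\rho(t)$ and $t\mapsto\rho(t\sigma)$
agree on variables, then they are equal, and
$\rho(t_1)=\rho(t_1\sigma)=\rho(t_2\sigma)=\rho(t_2)$.

By (\ref{eq:equality}) and (\ref{eq:terms}), the three patterns $t_1\land t_2$,
$t_1\land\phi^\sigma$ and $t_2\land\phi^\sigma$ all denote $\{\rho(t_1)\}$ when
both sides of (\ref{eq:key}) hold, and all denote $\emptyset$ when both fail.
The theorem follows by (\ref{eq:equality}).
\qed
\end{proof}

By Remark~\ref{rem:solved}, Theorem~1 of~\cite{AL} is the special case in which
$\sigma$ is the mgu obtained from the Martelli--Montanari algorithm. Its proof
is now complete. The rest of the section examines the hypothesis on $\sigma$.

\subsubsection{Necessity of idempotence.}
The definition of an mgu is not enough by itself. The swap
$\sigma=\{x\mapsto y,\,y\mapsto x\}$ is invertible, so it is an mgu of $x$ and
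$x$. Yet $x\land x$ and $x\land\phi^\sigma$ differ whenever
$\rho(x)\neq\rho(y)$. In fact, Theorem~\ref{th:main} covers all the unifiers
that it could.

\begin{proposition}
\label{prop:sharp}
Let $F$ consist of \textup{(A1)--(A3)} only, and let $\sigma$ be a unifier of
$t_1$ and $t_2$ such that $F\models(t_1\land t_2)=(t_1\land\phi^\sigma)$. Then
$\sigma$ is an idempotent mgu.
\end{proposition}

\begin{proof}
Make $T$ a model of $F$: put $f_M(u_1,\ldots,u_n)=\{f(u_1,\ldots,u_n)\}$ for
$f\in\Sigma_0$, and let every other symbol return the whole carrier. Regard a
unifier $\tau$ of $t_1$ and $t_2$ as a valuation in this model. Under $\tau$,
the pattern $t_1\land t_2$ denotes a nonempty set, hence so does $\phi^\sigma$.
Thus $x\tau=x\sigma\tau$ for all $x$, that is, $\tau=\sigma\tau$. So $\sigma$ is
an mgu, and the choice $\tau=\sigma$ gives idempotence.
\qed
\end{proof}

\subsubsection{Existence of an mgu.}
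That $\sigma$ is an mgu is part of the statement of the theorem, both here and
in~\cite{AL}. Mgus are usually shown to exist by analysing an algorithm, so one
might suspect that the algorithm has only been moved into this hypothesis.
However, Lemma~\ref{lem:least} gives this classical fact as well.

\begin{proposition}
\label{prop:exist}
Any two unifiable terms $t_1$ and $t_2$ have an idempotent mgu.
\end{proposition}

\begin{proof}
Let $U$ be the set of their unifiers and pick any $\sigma\in U$. The direct
power $A=T^U$ has injective operations. Apply Lemma~\ref{lem:least} to $\sigma$
and the homomorphism $\rho(t)=(t\tau)_{\tau\in U}$. Since $t_1\sim t_2$, we have
$\theta\in U$. Since $x\theta\sim x$ for all $x$, we have $\theta\tau=\tau$ for
every $\tau\in U$, including $\tau=\theta$.
\qed
\end{proof}

\section{Conclusions}
\label{sec:concl}

For injective functional symbols, the soundness of syntactic unification in ML
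follows from two properties of the unifier: it is most general and it is
idempotent. How it was computed plays no role. Like the original theorem, ours
says nothing about terms that are not unifiable.

\paragraph{Related work.}
The theorem, its axioms and the pattern $\phi^\sigma$ are taken from Arusoaie
and Lucanu~\cite{AL}. The reading of conjunction as unification is due to
Ro\c{s}u~\cite{rosu}, and the last paragraph of our proof of
Theorem~\ref{th:main} amounts to his identity
$t_1\land t_2=t_1\land(t_1=t_2)$. The easy direction of (\ref{eq:key}) is the
usual substitution argument, which is also Lemma~5 of~\cite{AL}. Kurucz,
Bereczky and Horp\'acsi~\cite{KBH} prove soundness for applicative ML in a
sequent calculus and check it in Coq; their proof is an induction on the run of
the algorithm. Arusoaie and Lucanu~\cite{AL24} generate proof objects from the
steps of the algorithm, over a theory of term algebras. In first-order logic,
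the equivalence of an equation with its solved form goes back to Clark's
equality theory~\cite{clark}, where it is also proved along the algorithm.

The rule-by-rule argument can be made much shorter than it is in~\cite{AL}. In
its shortest form, which we regard as folklore, one introduces unification
problems and the transformation rules, checks that each of Delete,
Decomposition, Orient and Elimination preserves the set of solutions in an
algebra with injective operations, and concludes by induction on the run. This
is the middle column of the table in Section~\ref{sec:intro}. Our proof replaces
all of these steps by the single comparison in Lemma~\ref{lem:least}, and it
does not have to be redone when the algorithm changes.

The closest precedent for Lemma~\ref{lem:least} is the construction of unifiers
from equivalence relations on terms, due to Huet~\cite{huet} and to Paterson and
Wegman~\cite{PW}; see also~\cite[Section~2.3]{BS}. There one takes a relation
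that is closed under decomposition and has no symbol clashes or cycles, chooses
a non-variable representative in each class that has one, and builds a
substitution by recursion. Our lemma is a variant of that construction. Using
the least member of a congruence class as a normal form is a standard device in
term rewriting, and the characterisation of idempotent mgus by
$\tau=\sigma\tau$ is classical~\cite{MW}. What we have not seen elsewhere is
the use of these ideas for the soundness theorem, by intersecting equality in
the model with equality under $\sigma$. The intersection discards the clashes
and cycles that the model may have. It also makes the classes finite, so that
least elements can take the place of the recursion.

\paragraph{Future work.}
Our proof is semantic, as is the statement of~\cite[Theorem~1]{AL}. It does not
produce the explicit derivations that are constructed
in~\cite[Section~4]{AL} and in~\cite{AL24,KBH}. It would be useful to know
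whether it can be turned into a generator of small certificates that needs only
$t_1$, $t_2$ and $\sigma$.

\end{document}
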